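# Comparing Subspace Clusterings by the Variation of Information: An Impossibility Theorem and Matching Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patrikainen and Meilă proposed a list of properties for a distance between subspace clusterings. Four of them are the triangle inequality, a penalty for non-intersecting area, scale invariance, and copy invariance. Their extension of the variation of information (VI) has only the last of these. We determine how far this can be improved, for clusterings with disjoint clusters and measures computed from the cluster sizes and the confusion matrix. An extension of VI that satisfies the triangle inequality can have at most one of the other three properties. This remains true if the triangle inequality and the agreement with VI hold only up to constants. Conversely, we give a closed-form metric extension for each of the three properties, and a non-metric extension with all three. Our metric with the penalty is the smallest one possible, up to a constant factor and a doubly logarithmic term. Finally, our three metrics and the clustering error extend to rotation invariant metrics on arbitrarily oriented subspace clusterings. These last extensions are defined by a supremum and use more than the confusion matrix of the pair.

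**Keywords:** Subspace clustering, Partial clustering, Distance, Variation of information, Impossibility theorem, Cluster validation

## 1 Introduction

### 1.1 Subspace Clusterings and Partial Clusterings

An axis-aligned subspace cluster is a set of rows of a data matrix together with a set of columns. Two subspace clusterings usually cover different matrix elements. A distance between them must therefore account both for how elements are grouped and for which elements are covered. The same problem arises for clusterings of different samples, and for communities in a network whose node set changes.

For two partitions of one set, the variation of information [9] is a standard distance. It is a metric, and it does not change when the data are scaled up or the pair of partitions is duplicated. We ask whether these properties can survive when the two clusterings cover different sets.

### 1.2 Earlier Work on Comparing Them

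Patrikainen and Meilă [10] introduced the properties studied here and tested four measures against them. The clustering error (CE) did best. To extend VI and the Rand index, they filled the uncovered area with singleton clusters. They showed by example that the results violate the triangle inequality, the penalty property, and scale invariance. These examples concern one construction, and leave open whether another would succeed.

Other constructions exist. Zhong et al. [11] compute normalized mutual information either on the common elements, or after collecting the missing elements into one extra cluster. Horta and Campello [6] check existing biclustering measures against a list of properties, and Gösgens et al. [5] do so for ordinary clusterings.

Impossibility theorems for clustering go back to Kleinberg [7]. The closest to ours is due to Meilă [8]: a distance between partitions of one set cannot be bounded, convexly additive, and aligned with the lattice of partitions. Our theorem concerns different supports and does not assume boundedness.

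### 1.3 Contributions of the Article

All results concern clusterings with disjoint clusters. For measures computed from cluster sizes and intersections, we find exactly which combinations of the four properties an extension of VI can have (Theorem 1). We also prove lower bounds on what a metric extension must charge for non-intersecting area (Theorem 3). In particular, under the penalty property a fixed proportion of non-intersecting area has a cost that grows logarithmically with the size of the clusterings. We settle the corresponding classification for the Rand index as well.

We then show that arbitrary orientation of the subspaces is no further obstacle to being a metric. Every metric that depends only on cluster sizes and intersections, and that remains a metric when elements carry real weights, has a rotation invariant extension (Theorem 5).

### 1.4 Structure of the Article

Section 2 fixes the notation and the properties. Section 3 gives the lower bounds and the constructions for axis-aligned clusterings. Section 4 treats non-axis-aligned clusterings, and Section 5 concludes. The proofs are in the appendices.

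## 2 Clusterings and Distance Measures

### 2.1 Size, Union, and Intersection

A *partial clustering* $\mathcal A=\{A_1,\dots,A_K\}$ is a nonempty family of disjoint nonempty finite sets. Its *support* is their union, and $|\mathcal A|$ is the size of the support. A disjoint axis-aligned subspace clustering is a partial clustering of the matrix elements. Conversely, every partial clustering is an axis-aligned subspace clustering of a matrix with one column. We therefore work with partial clusterings, and allow data matrices of every size.

For a pair $\mathcal A,\mathcal B$, let $U$ and $I$ be the union and the intersection of the supports. The *table* of the pair consists of the numbers
$$a_i=|A_i|,\qquad b_j=|B_j|,\qquad m_{ij}=|A_i\cap B_j|.$$
We write $\mathcal A\wedge\mathcal B$ for the family of nonempty sets $A_i\cap B_j$, and $\mathcal A_W$ for the restriction of $\mathcal A$ to a set $W$. Logarithms are natural.

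When the supports coincide, the variation of information is
$$\mathrm{VI}(\mathcal A,\mathcal B)=H(\mathcal A|\mathcal B)+H(\mathcal B|\mathcal A)=\frac1{|U|}\sum_{i,j}m_{ij}\log\frac{a_ib_j}{m_{ij}^2},\tag{1}$$
where the entropies refer to the labels of a uniformly random element. It is a metric and is at most $\log|U|$ [9].

For arbitrary supports, [10] defines
$$\mathrm{RNIA}=1-\frac{|I|}{|U|},\qquad \mathrm{CE}=1-\frac{D_{\max}}{|U|},$$
where $D_{\max}$ is the largest sum of entries $m_{ij}$ with no two in the same row or column. Both satisfy the triangle inequality [10, Theorems 2 and 3].

### 2.2 Properties of a Distance Measure

By a *measure* we mean a nonnegative symmetric function of the table that ignores the order of the clusters. All measures in [10] have this form. A measure is automatically background independent and label permutation invariant in the sense of [10]. It is *positive* if it vanishes exactly on pairs of equal clusterings. It *extends VI* if it equals (1) whenever the supports coincide.

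We consider four properties from [10].

**Triangle inequality (T).** For all clusterings, $d(\mathcal A,\mathcal B)\le d(\mathcal A,\mathcal C)+d(\mathcal C,\mathcal B)$. A positive measure with (T) is a metric.

**Penalty for non-intersecting area (P).** The distance does not decrease when elements outside $U$ are added to one of the two clusterings, in old or new clusters.

**Scale invariance (S).** The distance is unchanged when every row and column of the data matrix is repeated $k$ times, that is, when the table is multiplied by $k^2$.

**Copy invariance (C).** We have $d(\mathcal A\cup\tilde{\mathcal A},\mathcal B\cup\tilde{\mathcal B})=d(\mathcal A,\mathcal B)$ whenever $(\tilde{\mathcal A},\tilde{\mathcal B})$ lies outside $U$ and has the same table as $(\mathcal A,\mathcal B)$.

The definition of (P) in [10] asks for a strict increase, whereas the theorems there prove the weak form above. Our lower bounds need only the weak form. Our extensions of VI with (P) increase strictly whenever $I\ne\emptyset$.

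## 3 Comparing Axis-Aligned Subspace Clusterings

**Theorem 1.** *A set of the properties (T), (P), (S), (C) can be satisfied by a measure extending VI if and only if it is contained in one of*
$$\{\mathrm T,\mathrm P\},\qquad\{\mathrm T,\mathrm S\},\qquad\{\mathrm T,\mathrm C\},\qquad\{\mathrm P,\mathrm S,\mathrm C\}.$$
*In each case the measure can be chosen positive.*

Necessity follows from Theorem 2 below, and sufficiency from Theorem 4.

### 3.1 Lower Bounds

The obstruction persists if we only approximate VI and relax the triangle inequality.

**Theorem 2.** *Let $\kappa,\tau\ge1$. Suppose that a measure $d$ satisfies*
$$\mathrm{VI}/\kappa-\kappa\le d\le\kappa\,\mathrm{VI}+\kappa$$
*on pairs with equal supports, and $d(\mathcal A,\mathcal B)\le\tau\,[d(\mathcal A,\mathcal C)+d(\mathcal C,\mathcal B)]$ on all triples. Then $d$ has at most one of (P), (S), (C).*

One might try to escape by starting from a bounded version of VI, such as $\min(\mathrm{VI},1)$ or $1-e^{-\mathrm{VI}}$. With (T) and both invariances, a single outlier then costs at least half of the limiting value, however large the data set is.

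**Proposition 1.** *Let $\varphi$ be nondecreasing. Let $d$ be a measure with (T), (S), and (C) such that $d\ge\varphi(\mathrm{VI})$ on pairs with equal supports. Then for every cluster $X$ and every element $x\notin X$,*
$$d\big(\{X\},\{X,\{x\}\}\big)\ge\tfrac12\sup\varphi .$$

Each of the three properties also has a price when it is imposed alone.

**Theorem 3.** *Let $d$ be a measure that extends VI and satisfies (T).*

*(a) If $d$ has (P), then for every pair with $I\ne\emptyset$,*
$$d(\mathcal A,\mathcal B)\ge\left(1-\frac{|I|}{\max(|\mathcal A|,|\mathcal B|)}\right)\log|I|-\log(2+2\log|I|).$$

*(b) If $d$ has (S), then two clusterings with disjoint supports and $K$ clusters each, all of the same size, are at distance at least $\log K$.*

*(c) If $d$ has (C), then two disjoint single clusters of size $K=2^t$ are at distance at least $\log K$.*

### 3.2 Four Extensions of VI

Put $\psi(x)=x\max(\log x,0)$, with $\psi(0)=0$, and define
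$$F(\mathcal A)=\sum_i\psi(|A_i|),\qquad G(\mathcal A,\mathcal B)=F(\mathcal A_I)+F(\mathcal B_I)-2F(\mathcal A\wedge\mathcal B).$$
For integer sizes $\psi(x)=x\log x$, so $G=|I|\cdot\mathrm{VI}(\mathcal A_I,\mathcal B_I)$. We take this VI to be zero if $I=\emptyset$. The truncation in $\psi$ matters only in Section 4.

#### 3.2.1 A Metric with the Penalty

We charge each non-intersecting element slightly more than the largest possible value of VI:
$$d_{\rm pen}=(1+\log|U|)\,\mathrm{RNIA}+\frac{G}{|U|}.\tag{2}$$

#### 3.2.2 A Scale Invariant Metric

Here we use Broder's min-wise sampling [1]. Order the matrix elements uniformly at random, and let $L_{\mathcal A}$ be the label of the first element that $\mathcal A$ covers. Define
$$d_{\rm scale}=H(L_{\mathcal A}|L_{\mathcal B})+H(L_{\mathcal B}|L_{\mathcal A})+\mathrm{RNIA}.\tag{3}$$
No sampling is needed to evaluate this. With $\alpha_i=a_i-\sum_jm_{ij}$ and $\beta_j=b_j-\sum_im_{ij}$,
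$$\Pr(L_{\mathcal A}=i,\ L_{\mathcal B}=j)=\frac1{|U|}\left(m_{ij}+\frac{\alpha_ib_j}{|\mathcal B|}+\frac{a_i\beta_j}{|\mathcal A|}\right).\tag{4}$$

#### 3.2.3 A Copy Invariant Metric

The singleton extension of [10] equals $[F(\mathcal A)+F(\mathcal B)-2F(\mathcal A\wedge\mathcal B)]/|U|$. Giving each term its own denominator restores the triangle inequality:
$$d_{\rm copy}=\frac{F(\mathcal A)}{|\mathcal A|}+\frac{F(\mathcal B)}{|\mathcal B|}-\frac{2F(\mathcal A\wedge\mathcal B)}{\max(|\mathcal A|,|\mathcal B|)}+\mathrm{RNIA}.\tag{5}$$

#### 3.2.4 A Measure without the Triangle Inequality

The familiar comparison on the common elements needs only one extra term:
$$d_{\rm int}=\mathrm{VI}(\mathcal A_I,\mathcal B_I)+\mathrm{RNIA}.\tag{6}$$

**Theorem 4.** *The measures (2), (3), (5), and (6) are positive and extend VI. The first three are metrics, and they have (P), (S), and (C), respectively. The fourth has (P), (S), and (C).*

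For clusterings with $K$ and $K'$ clusters, each measure takes $O(KK')$ arithmetic operations and logarithms once the table is known.

### 3.3 Comparing the Distance Measures

| | Singleton VI [10] | $d_{\rm pen}$ | $d_{\rm scale}$ | $d_{\rm copy}$ | $d_{\rm int}$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Triangle inequality | – | ✓ | ✓ | ✓ | – |
| Penalty for non-intersecting area | – | ✓ | – | – | ✓ |
| Scale invariant | – | – | ✓ | – | ✓ |
| Copy invariant | ✓ | – | – | ✓ | ✓ |

*Table 1: Extensions of VI. By Theorem 2, no extension improves on any of the last four columns.*

The three metrics also come close to the bounds of Theorem 3. On the pairs in (b) and (c), $d_{\rm scale}$ and $d_{\rm copy}$, respectively, equal $2\log K+1$.

For (a), take a pair in which one support contains the other, and scale it up. Then $d_{\rm pen}=\mathrm{RNIA}\cdot\log|I|+O(1)$, so the leading term in (a) is exact for such pairs. For general pairs we have the following.

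**Corollary 1.** *Every measure $d$ that extends VI and has (T) and (P) satisfies*
$$d_{\rm pen}\le5d+O\big(\log\log(|U|+2)\big)$$
*on all pairs, with an absolute implied constant.*

The classification for the Rand index is simpler.

**Proposition 2.** *No measure that equals $1-\mathrm{Rand}$ on pairs with equal supports has (S) or (C). There is such a measure that is a metric and has (P).*

## 4 Comparing Non-Axis-Aligned Subspace Clusterings

A non-axis-aligned cluster is a nonempty set $R$ of rows together with a nonzero subspace $W\subseteq\mathbb R^p$. We represent it by the orthogonal projection $\Pi=\Pi_R\otimes\Pi_W$ on $\mathbb R^m\otimes\mathbb R^p$. The size and intersection of [10] then become
$$\operatorname{tr}\Pi=|R|\dim W,\qquad \operatorname{tr}(\Pi\Pi')=|R\cap R'|\sum_k\cos^2\theta_k,$$
where the $\theta_k$ are the principal angles between $W$ and $W'$. A clustering is *disjoint* if its projections are mutually orthogonal.

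Two clusterings *commute* if every projection of one commutes with every projection of the other. This holds if both are axis-aligned, or if both become so after a common rotation.

Substituting these sizes into a metric does not in general give a metric. For two lines at angle $\theta$ on the same rows, $\mathrm{CE}=2\sin^2\theta/(1+\sin^2\theta)$. Coplanar lines in directions $0,\pi/8,\pi/4$ are thus at distances approximately $0.26$, $0.26$, and $0.67$.

We instead compare how far the two clusterings are from a third one. Call $\rho$ a *weighted metric* if it is a measure on real tables that is a metric when elements carry positive weights. Here sizes are total weights, and clusters have size at least one. Define
$$\hat\rho(\mathcal A,\mathcal B)=\sup_{\mathcal E}\,|\rho(\mathcal E,\mathcal A)-\rho(\mathcal E,\mathcal B)|,\tag{7}$$
where $\mathcal E$ ranges over the disjoint non-axis-aligned clusterings of the data matrix and of all its enlargements.

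Formula (7) is the Fréchet–Kuratowski construction. A supremum over auxiliary decompositions also underlies the noncommutative conditional entropy of Connes and Størmer [4]. What needs proof is that noncommuting test clusterings $\mathcal E$ do not inflate the axis-aligned distances.

**Theorem 5.** *For every weighted metric $\rho$, the function $\hat\rho$ is a finite metric on disjoint non-axis-aligned subspace clusterings. It is unchanged by a common rotation of the feature space and by adding unused rows and columns. It satisfies $\hat\rho\ge\rho$, with equality on commuting pairs.*

**Corollary 2.** *Each of $\mathrm{CE}$, $d_{\rm pen}$, $d_{\rm scale}$, and $d_{\rm copy}$ is the restriction to axis-aligned clusterings of a rotation invariant metric on disjoint non-axis-aligned subspace clusterings.*

As in [10], the properties (P), (S), and (C) refer to axis-aligned pairs. In this sense, all three metric cases of Theorem 1 remain attainable with arbitrary orientations.

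## 5 Conclusion

The weaknesses of VI observed in [10] are partly due to the singleton construction and partly unavoidable. The triangle inequality can be restored together with any one of the penalty, scale invariance, and copy invariance, but never with two of them. A user who needs all four properties must give up agreement with VI, even up to constants, as CE does.

Two questions remain open. We do not know an efficient way to evaluate (7), or whether another extension as in Corollary 2 is easy to compute for the three VI metrics. We have also not treated overlapping clusters. The lower bounds apply to any measure for them through its restriction to disjoint clusterings, but the constructions would have to be extended.

## Appendix 1: Proofs of the Lower Bounds

Suppose that $\mathcal A$ and $\mathcal B$ partition a set $X$, and that $\mathcal J$ is a clustering outside $X$. Common clusters contribute nothing to the sum in (1), so
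$$\mathrm{VI}(\mathcal A\cup\mathcal J,\mathcal B\cup\mathcal J)=\frac{|X|}{|X|+|\mathcal J|}\,\mathrm{VI}(\mathcal A,\mathcal B).\tag{8}$$
A *$K$-grid* is a pair of partitions of one set into $K$ clusters each, with all $m_{ij}$ equal. Its VI is $2\log K$.

*Proof. (Theorem 2)* Let $K=4^t$. Under (S), multiplying a table by $K$ preserves the distance. Under (C), so does taking $K$ disjoint copies of it. In each case below, $g$ is the distance of a fixed pair that does not depend on $t$.

*Case (S) and (C).* Let $(\mathcal A,\mathcal B)$ be a $K$-grid with $m_{ij}=1$. Let $\mathcal C$ consist of $K$ clusters of size $K$ outside the grid. The tables of $(\mathcal A,\mathcal C)$ and $(\mathcal B,\mathcal C)$ both arise from two disjoint singletons by scaling and copying. Hence
$$\frac{2\log K}{\kappa}-\kappa\le d(\mathcal A,\mathcal B)\le2\tau g,$$
which fails for large $t$.

*The cases with (P).* Fix an integer $N\ge2\tau\kappa^2$ and a set $X$ of $K$ elements. Let $\mathcal A,\mathcal B$ be, in some order, the single cluster $X$ and the partition of $X$ into singletons. Then $\mathrm{VI}(\mathcal A,\mathcal B)=\log K$. Let $\mathcal J$ be a clustering of $(N-1)K$ further elements. By (P), the relaxed triangle inequality, and (8),
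$$\frac{\log K}{\kappa}-\kappa\le d(\mathcal A,\mathcal B)\le d(\mathcal A\cup\mathcal J,\mathcal B)\le\tau\left[\frac{\kappa\log K}{N}+\kappa+d(\mathcal B\cup\mathcal J,\mathcal B)\right].$$

Under (S), let $\mathcal B$ and $\mathcal J$ each be a single cluster. The table of $(\mathcal B\cup\mathcal J,\mathcal B)$ is then $K$ times a fixed table.

Under (C), let $\mathcal B$ and $\mathcal J$ consist of singletons. That table then consists of $K$ disjoint copies of a fixed table.

In both cases $d(\mathcal B\cup\mathcal J,\mathcal B)=g$, and the choice of $N$ gives
$$\frac{\log K}{2\kappa}\le\kappa+\tau\kappa+\tau g.$$
This again fails for large $t$. □

*Proof. (Proposition 1)* Let $N=|X|$, let $g$ be the distance in the statement, and let $K=4^t$. Take a $K$-grid $(\mathcal A,\mathcal B)$ with $m_{ij}=1$, and let $\mathcal J$ consist of $K$ further clusters of size $NK$. By (S) and (C),
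$$d(\mathcal A\cup\mathcal J,\mathcal J)=d(\mathcal B\cup\mathcal J,\mathcal J)=g.$$
Now (T) and (8) give $2g\ge\varphi\big(2\log K/(N+1)\big)$. Let $t\to\infty$. □

*Proof. (Theorem 3)* (a) Assume $|\mathcal A|\ge|\mathcal B|$, and put $n=|I|$ and $\lambda=n/|\mathcal A|$. By (P), $d(\mathcal A,\mathcal B)\ge d(\mathcal A,\mathcal B_I)$.

We first find a partition of $I$ that is far from $\mathcal B_I$. Number the elements within each cluster of $\mathcal B_I$ by $1,2,\dots$, and let $\mathcal C$ group the elements with equal numbers. The two labels together identify an element, so
$$\mathrm{VI}(\mathcal C,\mathcal B_I)=\log n-\mu,$$
where $\mu$ is the mutual information of the labels.

Let $h=\sum_{k\le n}1/k\le1+\log n$, and let $q(k)=1/(kh)$, a distribution on $\{1,\dots,n\}$. A cluster containing the number $k$ has at least $k$ elements. The conditional probability of number $k$ in cluster $j$ therefore satisfies $p(k|j)\le1/k$. By Gibbs' inequality,
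$$\mu\le\mathbb E\log\frac{p(k|j)}{q(k)}\le\log h .$$

Let $J=\operatorname{supp}(\mathcal A)\setminus I$ and $\mathcal C^+=\mathcal C\cup\mathcal A_J$. By (P),
$$d(\mathcal C^+,\mathcal B_I)\ge\log n-\log h.$$
The clusterings $\mathcal C^+$ and $\mathcal A$ have the same support and agree on $J$. Conditioning on whether an element lies in $I$ gives
$$H(\mathcal A|\mathcal C^+)=\lambda H(\mathcal A_I|\mathcal C),\qquad H(\mathcal C^+|\mathcal A)\le\log2+\lambda H(\mathcal C|\mathcal A_I).$$
Thus $d(\mathcal C^+,\mathcal A)\le\log2+\lambda\log n$. By (T),
$$d(\mathcal A,\mathcal B_I)\ge d(\mathcal C^+,\mathcal B_I)-d(\mathcal C^+,\mathcal A)\ge(1-\lambda)\log n-\log(2h).$$

(b), (c) In case (b), multiply the table by $K^2$. In case (c), take $K$ disjoint copies. Either way we obtain a pair $(\mathcal A,\mathcal C)$ at the original distance. It has disjoint supports and $K$ clusters on each side, all of one size divisible by $K$.

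Choose $\mathcal B$ so that $(\mathcal A,\mathcal B)$ is a $K$-grid. The pairs $(\mathcal A,\mathcal C)$ and $(\mathcal B,\mathcal C)$ have the same table, so (T) gives $2\log K\le2d(\mathcal A,\mathcal C)$. □

*Proof. (Corollary 1)* Assume $M=|\mathcal A|\ge|\mathcal B|$. Write $\lambda=|I|/M$, $d=d(\mathcal A,\mathcal B)$, and $L=\log\log(|U|+2)$. Property (P) gives $\mathrm{VI}(\mathcal A_I,\mathcal B_I)\le d$. Since $|U|\le2M$,
$$d_{\rm pen}\le\mathrm{RNIA}\cdot\log M+2+d.$$
It remains to bound the first term by $4d+O(L)$. We may assume $M\ge2$.

Suppose $\lambda\ge1/2$. Then $\log M\le\log|I|+\log2$. Also $\mathrm{RNIA}\le2(1-\lambda)$, because $|U|-|I|\le2(M-|I|)$ and $|U|\ge M$. Theorem 3(a) bounds the term by $2d+O(L)$.

Suppose $\lambda<1/2$. Let $\mathcal A'$ be the restriction of $\mathcal A$ to a set of $\lfloor M/2\rfloor$ elements containing $I$. By Theorem 3(a), (T), and (P),
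$$\tfrac12\log M-O(L)\le d(\mathcal A,\mathcal A')\le d(\mathcal A,\mathcal B)+d(\mathcal A',\mathcal B)\le2d.\qquad\square$$

## Appendix 2: Proofs for Table 1 and the Rand Index

We prove the triangle inequalities for weighted elements, as Section 4 requires. The next two propositions hold for arbitrary, possibly empty, families of disjoint weighted sets. Write $\ell(x)=\max(\log x,0)$, with $\ell(0)=0$.

**Proposition 3.** *For all $\mathcal A,\mathcal B,\mathcal C$:*

*(i) $F(\mathcal A\wedge\mathcal B)\le F(\mathcal A)$;*

*(ii) $F(\mathcal A\wedge\mathcal C)+F(\mathcal B\wedge\mathcal C)\le F(\mathcal C)+F(\mathcal A\wedge\mathcal B\wedge\mathcal C)$.*

*Proof.* Part (i) holds because $\ell$ is nonnegative and nondecreasing.

Part (ii) is a truncated form of the submodularity of entropy. Both sides are sums over the clusters of $\mathcal C$. We may therefore take $\mathcal C$ to be one cluster, of size $c$, and restrict $\mathcal A$ and $\mathcal B$ to it.

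Subdivide the elements so that each has weight at most one. Then complete $\mathcal A$ and $\mathcal B$ to partitions by adding singletons. This changes none of the four terms, since $\psi$ vanishes on $[0,1]$. We must now show that
$$\sum_{i,j}m_{ij}\,[\ell(a_i)+\ell(b_j)-\ell(c)-\ell(m_{ij})]\le0,$$
where the sum is over positive $m_{ij}$.

In a row with $a_i\le1$, every bracket is nonpositive because $b_j\le c$. In a row with $a_i>1$, we have $c>1$ and $\ell(b_j)-\ell(m_{ij})\le\log(b_j/m_{ij})$. Such a row contributes at most
$$\sum_jm_{ij}\log\frac{a_ib_j}{c\,m_{ij}}\le\sum_j\left(\frac{a_ib_j}{c}-m_{ij}\right)\le0.\qquad\square$$

For $W\subseteq I$, put $G_W(\mathcal A,\mathcal B)=G(\mathcal A_W,\mathcal B_W)$.

**Proposition 4.** *Let $W\subseteq I$.*

*(i) $0\le G_W\le\psi(|W|)$.*

*(ii) If $\mathcal C$ covers $W$, then $G_W(\mathcal A,\mathcal B)\le G_W(\mathcal A,\mathcal C)+G_W(\mathcal C,\mathcal B)$.*

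*(iii) $0\le G-G_W\le2\,(1+\ell(|I|))\,|I\setminus W|$.*

*Proof.* The lower bound in (i) follows from Proposition 3(i). The upper bound follows from Proposition 3(ii) with $\mathcal C=\{W\}$.

For (ii), restrict all three clusterings to $W$. The right side minus the left side is
$$2\,[F(\mathcal C)+F(\mathcal A\wedge\mathcal B)-F(\mathcal A\wedge\mathcal C)-F(\mathcal B\wedge\mathcal C)],$$
which is nonnegative by the two parts of Proposition 3.

For (iii), add the elements of $I\setminus W$ one at a time, raising each weight continuously from zero. The rate of change of $G$ is $\psi'(a)+\psi'(b)-2\psi'(m)$. Here $a$, $b$, and $m$ are the current sizes of the element's two clusters and of their intersection, and $\psi'$ is the right derivative. We have $m\le a,b\le|I|$. On this range $\psi'$ is nondecreasing and lies between $0$ and $1+\ell(|I|)$. The rate therefore lies between $0$ and $2(1+\ell(|I|))$. □

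The triangle inequalities for CE and RNIA extend to integer weights by duplicating elements. They extend to real weights by homogeneity and continuity.

*Proof. (Theorem 4)*

**The measure $d_{\rm pen}$.** Adding non-intersecting elements increases $u=|U|$ and leaves $I$ and $G$ fixed. For $u\ge\max(1,|I|)$,
$$\frac{\partial}{\partial u}\left[(1+\log u)\left(1-\frac{|I|}{u}\right)+\frac Gu\right]=\frac{u+|I|\log u-G}{u^2}>0$$
by Proposition 4(i). This proves (P) in its strict form.

For (T), we begin as in the proof for CE in [10], by deleting from $\mathcal C$ the elements outside $U=U(\mathcal A,\mathcal B)$. By the monotonicity just proved, this increases neither $d_{\rm pen}(\mathcal A,\mathcal C)$ nor $d_{\rm pen}(\mathcal C,\mathcal B)$. Formula (2) remains meaningful even if $\mathcal C$ becomes empty, since both unions still have size at least one.

Both unions now have size at most $u$. Let $\delta,\delta_1,\delta_2$ be the non-intersecting areas of $(\mathcal A,\mathcal B)$, $(\mathcal A,\mathcal C)$, $(\mathcal C,\mathcal B)$, and put $\Lambda=1+\log u$. The function $(1+\log x)/x$ is nonincreasing for $x\ge1$, so
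$$u\,[d_{\rm pen}(\mathcal A,\mathcal C)+d_{\rm pen}(\mathcal C,\mathcal B)]\ge\Lambda(\delta_1+\delta_2)+G(\mathcal A,\mathcal C)+G(\mathcal C,\mathcal B).$$
Let $W$ be the intersection of all three supports, and let $n=|I(\mathcal A,\mathcal B)\setminus W|$. Counting elements gives $\delta_1+\delta_2=\delta+2n$. Proposition 4 gives
$$G(\mathcal A,\mathcal C)+G(\mathcal C,\mathcal B)\ge G_W(\mathcal A,\mathcal B)\ge G(\mathcal A,\mathcal B)-2\Lambda n.$$
The terms in $n$ cancel, leaving $\Lambda\delta+G(\mathcal A,\mathcal B)=u\,d_{\rm pen}(\mathcal A,\mathcal B)$.

**The measure $d_{\rm scale}$.** Order the elements by independent exponential times whose rates are their weights. For unit weights this is a uniformly random order.

The first element of $U$ lies in $A_i\cap B_j$ with probability $m_{ij}/|U|$. It lies in $A_i\setminus I$ with probability $\alpha_i/|U|$. In that event, by memorylessness, $L_{\mathcal B}=j$ with probability $b_j/|\mathcal B|$. The remaining case is symmetric. This proves (4).

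The right side of (4) is unchanged when the table is scaled, which gives (S). All the labels are defined on one probability space, so
$$H(L_{\mathcal A}|L_{\mathcal B})\le H(L_{\mathcal A}|L_{\mathcal C})+H(L_{\mathcal C}|L_{\mathcal B}).$$
Adding the symmetric inequality and the triangle inequality for RNIA gives (T).

**The measure $d_{\rm copy}$.** Copying doubles every numerator and denominator in (5), so (C) holds. Put $s(\mathcal A,\mathcal B)=F(\mathcal A\wedge\mathcal B)/\max(|\mathcal A|,|\mathcal B|)$. For (T) it suffices to prove
$$s(\mathcal A,\mathcal C)+s(\mathcal B,\mathcal C)\le\frac{F(\mathcal C)}{|\mathcal C|}+s(\mathcal A,\mathcal B).$$
Assume $|\mathcal A|\ge|\mathcal B|$, and let $f=F(\mathcal A\wedge\mathcal B\wedge\mathcal C)$. Both $f$ and $F(\mathcal A\wedge\mathcal C)-f$ are nonnegative. By Proposition 3,
$$s(\mathcal A,\mathcal C)+s(\mathcal B,\mathcal C)\le\frac{F(\mathcal A\wedge\mathcal C)-f+F(\mathcal B\wedge\mathcal C)}{|\mathcal C|}+\frac f{|\mathcal A|}\le\frac{F(\mathcal C)}{|\mathcal C|}+\frac{F(\mathcal A\wedge\mathcal B)}{|\mathcal A|}.$$
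Since $F(\mathcal A)\ge F(\mathcal A_I)$ and $F(\mathcal B)\ge F(\mathcal B_I)$, the first three terms of (5) sum to at least $G/\max(|\mathcal A|,|\mathcal B|)$. Together with (2), this gives
$$\min(d_{\rm pen},d_{\rm copy})\ge\mathrm{RNIA}+G/|U|.\tag{9}$$

**The measure $d_{\rm int}$.** Both terms have (S) and (C). Adding non-intersecting elements leaves the first term fixed. It cannot decrease the second, and it increases the second if $I\neq\emptyset$.

**Extension and positivity.** With unit weights and equal supports, all four formulas reduce to (1). With different supports, each is at least $\mathrm{RNIA}>0$. □

*Proof. (Proposition 2)* A two-element cluster and its partition into singletons have $1-\mathrm{Rand}=1$. Copying the pair gives $1/3$, and multiplying its table by four gives $4/7$. So (S) and (C) already fail on equal supports.

For the construction, let $Q$ count the unordered pairs of elements of $I$ that the two clusterings either both join or both separate. Define
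$$d=1-Q\Big/\binom{|U|}{2},$$
with $d=0$ if $|U|=1$. This measure is positive, extends $1-\mathrm{Rand}$, and has (P).

For (T) we use a collision probability, as in [2, 3]. Order the elements at random. Let the signature of a clustering be its first two elements, together with whether they share a cluster. If it has only one element, the signature is that element. For $|U|\ge2$, two signatures agree exactly when the first two elements of $U$ form a pair counted by $Q$. Thus $d$ is the probability that the signatures differ, and (T) follows from the union bound. □

## Appendix 3: Proofs for Section 4

*Proof. (Theorem 5)* Let $\Pi_i$ and $\Pi'_j$ be the projections of $\mathcal A$ and $\mathcal B$. The numbers $\operatorname{tr}(\Pi_i\Pi'_j)$ are nonnegative. By disjointness, their row and column sums are at most the cluster sizes. They therefore form the table of a pair of weighted clusterings, so $\rho$ is defined on every pair.

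Formula (7) is symmetric, vanishes on equal clusterings, and satisfies the triangle inequality. The family of test clusterings is invariant under rotations and includes all enlargements, which gives the two invariance claims. Taking $\mathcal E=\mathcal A$ gives $\hat\rho\ge\rho$.

Now suppose that $\mathcal A$ and $\mathcal B$ commute, and let $\mathcal E$ be arbitrary, with projections $E_k$. Complete each family to a decomposition of the identity by setting
$$\Pi_0=1-\sum_{i\ge1}\Pi_i,\qquad \Pi'_0=1-\sum_{j\ge1}\Pi'_j,\qquad E_0=1-\sum_{k\ge1}E_k.$$
Each product $\Pi_i\Pi'_j$ is an orthogonal projection. Hence
$$w(k,i,j)=\operatorname{tr}(E_k\Pi_i\Pi'_j)\ge0,$$
whether or not $\mathcal E$ commutes with the other two.

Take the triples with $w>0$ as elements, with weights $w$. The three coordinates define three partial clusterings, with label $0$ meaning uncovered. Summing $w$ over one coordinate shows that their pairwise tables are exactly those of $(\mathcal E,\mathcal A)$, $(\mathcal E,\mathcal B)$, and $(\mathcal A,\mathcal B)$. Since $\rho$ is a weighted metric,
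$$|\rho(\mathcal E,\mathcal A)-\rho(\mathcal E,\mathcal B)|\le\rho(\mathcal A,\mathcal B).$$
Thus $\hat\rho=\rho$ on commuting pairs.

The single cluster covering the whole data matrix commutes with every clustering of that matrix. The triangle inequality through it shows that $\hat\rho$ is finite.

Finally, suppose $\hat\rho(\mathcal A,\mathcal B)=0$. Then $\rho(\mathcal A,\mathcal B)=0$, so the table is that of two equal weighted clusterings. After relabeling, $\operatorname{tr}\Pi_i=\operatorname{tr}\Pi'_i=\operatorname{tr}(\Pi_i\Pi'_i)$ for every $i\ge1$. Hence $\operatorname{tr}\big((\Pi_i-\Pi'_i)^2\big)=0$, and $\mathcal A=\mathcal B$. □

*Proof. (Corollary 2)* By Appendix 2, CE and $d_{\rm scale}$ satisfy the weighted triangle inequality. Each vanishes exactly on equal weighted clusterings, so Theorem 5 applies to both.

For $d=d_{\rm pen}$ or $d=d_{\rm copy}$, the truncation in $\psi$ can destroy positivity on real tables. We therefore apply Theorem 5 to the weighted metric $\max(d,\mathrm{CE}/2)$. It remains to check that $d\ge\mathrm{CE}/2$ on integer tables.

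In the table of $(\mathcal A_I,\mathcal B_I)$, consider the cells that exceed half of their row sum and half of their column sum. No two of them share a row or column, so their total is at most $D_{\max}$. By (1), every other cell contributes at least $m_{ij}\log2$ to $G$. Therefore $G\ge(|I|-D_{\max})/2$, and (9) gives
$$d\ge\frac{|U|-|I|}{|U|}+\frac{|I|-D_{\max}}{2|U|}\ge\frac{\mathrm{CE}}2.\qquad\square$$
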